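\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\sect}[1]{Sect.~\ref{#1}}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\les}{\lesssim_*}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}

\title[Hybrid multigrid on agglomerates with fractal interfaces]{Hybrid multigrid on agglomerates with fractal interfaces: a counterexample, and a V-cycle robust in the incompressible limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

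\begin{document}

\begin{abstract}
We study multigrid solvers for hybrid high-order discretisations, in two and three dimensions, on quasi-uniform agglomeration hierarchies in which only the finest cells are star-shaped. A coarse cell need only contain a ball comparable to its diameter, so its interfaces may be fractal. The V-cycle of Badia and Manyer is not optimal in this class: for every fixed number of smoothing steps we exhibit hierarchies on which it diverges, with a condition number that grows like a negative power of the mesh size. We then modify the coarse levels and treat the operator $-\Delta-\gamma\nabla\dv$, with Dirichlet conditions on a Lipschitz polytope. With one pre- and one post-smoothing step on overlapping patches, the new V-cycle contracts uniformly in the mesh size, the number of levels and $\gamma\ge0$. This requires a stabilisation parameter and the coarsening ratio to exceed fixed thresholds, the second of which is met by skipping levels. Elliptic regularity is not assumed.
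\end{abstract}

\maketitle

\section{Introduction}

Hybrid high-order (HHO) methods \cite{DD} discretise elliptic problems on polytopal meshes and lead, after static condensation, to linear systems for unknowns on the mesh skeleton. Since a union of cells is again a cell, they suggest a multigrid strategy for meshes that come with no refinement history: merge cells, and discretise the problem again on the merged mesh.

Multigrid methods that stay on the skeleton at every level were developed in \cite{DHM,LRK,DDK} for hierarchies with planar faces. Badia and Manyer \cite{BM} extended them to agglomerated hierarchies by means of the interface spaces of Yemm \cite{Yemm}, and have since used the resulting solver to precondition conforming elements \cite{BM2}. They prove that their V-cycle converges uniformly for the Poisson problem, given $H^2$ regularity, sufficiently many smoothing steps, and cells that are uniformly star-shaped on all levels. They also observe good convergence on agglomerates that violate the last hypothesis, and they name incompressible flow as a direction for future work.

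Star-shapedness is a severe restriction on repeated agglomeration. Each round of merging can lengthen the interfaces by a fixed factor relative to the cell size, and they then approach fractals. Rough subdomains have been analysed for two-level Schwarz methods in the plane \cite{DKW}, and scalar problems on unstructured meshes can be preconditioned through an auxiliary structured grid \cite{Xu}. Neither result says whether a skeleton V-cycle can be optimal on rough agglomerates.

Incompressibility is a second obstacle. Penalty and augmented Lagrangian formulations, as well as nearly incompressible elasticity, require a solver for $-\Delta-\gamma\nabla\dv$ that is robust as $\gamma\to\infty$. The parameter-robust multigrid methods of \cite{Sch,BO,LWC,FMW,FK} rely on hierarchies of refined standard elements. Agglomeration multigrid is used for incompressible flow in practice \cite{BCB}, but we know of no parameter-robust convergence theory for it.

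This work addresses both points. The main result is Theorem~\ref{th:convergence}. It concerns quasi-uniform hierarchies of a Lipschitz polytope in which the finest cells are star-shaped and every agglomerate contains a ball comparable to its diameter. Agglomerates may be disconnected, and their perimeter is unrestricted. On every such hierarchy we construct a skeleton V-cycle with one pre- and one post-smoothing step whose contraction number is independent of the mesh size, of the number of levels and of $\gamma$. The stabilisation parameter and the coarsening ratio must be large enough, and the latter is arranged by keeping only every $p$-th level. Theorem~\ref{th:divergence} shows that some change to the method of \cite{BM} is necessary. Already for the Poisson problem on a square or a cube, no fixed number of smoothing steps makes that method converge on all these hierarchies. This is consistent with the theorem of \cite{BM}, and shows that its geometric hypothesis cannot be dropped.

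The failure comes from the $L^2$ norm on the interface. On a rough face it charges almost nothing for a large flux, so that the coarse problem underestimates the energy. We therefore measure the stabilisation in the volume, and replace the integral over a face by a functional that obeys the divergence theorem and is bounded whatever the face looks like. The coarse energy then agrees with the Dirichlet integral of a smooth lifting up to a term that is \emph{quadratic} in the stabilisation seminorm. As a result the prolongation does not increase the energy, although the coarse forms are rediscretised. This is the condition of \cite{BPX} under which one smoothing step suffices; without it, analyses of the standard V-cycle such as \cite{Br,BM} need many steps. The remaining tools are borrowed: local divergence corrections and patch smoothers from Sch\"oberl \cite{Sch}, partition of unity transfer from meshfree multigrid \cite{GS}, and the splitting of solenoidal fields through potentials, as in \cite{LWC}.

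\sect{sec:setting} introduces the hierarchy and the discrete forms, and \sect{sec:level} proves the single-level estimates. The algorithm is defined in \sect{sec:method}. \sect{sec:framework} reduces its convergence to two properties, which are established in \sect{sec:transfer}--\ref{sec:convergence}. The counterexample is given in \sect{sec:divergence}.

\section{Setting}\label{sec:setting}

The constants hidden in $\lesssim$ and $\simeq$, and generic constants $C$, depend only on the domain, the polynomial degree $k$ and the constants of Assumptions~\ref{ass:mesh} and \ref{ass:currents}. Those hidden in $\les$ may also depend on the parameters $\tau$, $p$, $\omega$ of the algorithm. None depends on the level, the mesh size or $\gamma$. We write $\|\cdot\|_X$ for the $L^2(X)$ norm and $|\cdot|_{i,X}$ for the $H^i(X)$ seminorm, and omit $X$ for global norms. Functions on $\Omega$ are extended by zero, polynomials are defined on all of $\R^d$, and $a(\lambda)\doteq a(\lambda,\lambda)$ for a bilinear form $a$.

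\subsection{Model problem}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz polytope and let $\gamma\ge0$. We consider
\begin{equation}\label{eq:model}
-\Delta u-\gamma\nabla\dv u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\end{equation}
This is the Lam\'e system, and also the augmented Lagrangian velocity block of the Stokes problem. For $v\in H^1_0(\Omega)^d$ and $z\in H^2_0(\Omega)^d$ we set
\[
\en{v}^2\doteq|v|_1^2+\gamma\|\dv v\|^2,\qquad [z]^2\doteq|z|_2^2+\gamma|\dv z|_1^2 .
\]

We use two properties of $\Omega$. First, every ball centred on $\partial\Omega$ contains an \emph{exterior ball}, disjoint from $\Omega$ and of comparable radius. Second, for $x\in\overline\Omega$ and $\rho>0$ there is a domain $O=O(x,\rho)$ with $\Omega\cap B(x,\rho)\subset O\subset\Omega\cap B(x,C\rho)$ on which the divergence has a right inverse $\mathcal B$ as follows. For $g\in L^2(O)$ with zero mean, $\mathcal Bg\in H^1_0(O)^d$; if moreover $g\in H^1_0(O)$, then $\mathcal Bg\in H^2_0(O)^d$; and
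\begin{equation}\label{eq:bog}
\dv\mathcal Bg=g,\qquad|\mathcal Bg|_1\lesssim\|g\|,\qquad|\mathcal Bg|_2\lesssim|g|_1 .
\end{equation}
For small $\rho$ take for $O$ a ball, or the part of $\Omega$ in a coordinate cylinder, which is star-shaped with respect to a ball of radius $\simeq\rho$. Otherwise take $O=\Omega$. Then $\mathcal B$ is Bogovski\u{\i}'s operator \cite[Sect.~III.3]{Galdi}.

\subsection{Mesh hierarchy}

Let $\T_0,\dots,\T_L$ be polytopal meshes of $\Omega$, each cell of $\T_{\ell-1}$ being the interior of a union of closed cells of $\T_\ell$. As in \cite{BM}, an interior face is the whole common boundary of two cells and a boundary face is the whole intersection of a closed cell with $\partial\Omega$, provided these sets have positive area. The faces of a cell $T$ form the set $\F(T)$. For every face $F$ we choose an adjacent cell $T_F$, and call the other one $T_F'$ if $F$ is interior. The normal $n_F$ points out of $T_F$. We put $\epsilon_{TF}=1$ for $T=T_F$ and $\epsilon_{TF}=-1$ for $T=T_F'$.

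\begin{assumption}[Mesh hierarchy]\label{ass:mesh}
There are $\varrho>0$ and numbers $h_\ell$ with $1+\varrho\le h_{\ell-1}/h_\ell\le1/\varrho$ such that every $T\in\T_\ell$ has diameter at most $h_\ell$ and contains a ball $B(x_T,\varrho h_\ell)$. The cells of $\T_L$ are star-shaped with respect to these balls.
\end{assumption}

A ball of radius $\lesssim h_\ell$ then meets boundedly many cells of $\T_\ell$, and the $L^2$ norms of a polynomial on $T$ and on a nearby ball of radius $\simeq h_\ell$ are equivalent. We write $\pi^0_\ell$ for the projector onto cell-wise constants. Normalising smooth bumps centred at the points $x_T$ gives a partition of unity $(\varphi_T)_{T\in\T_\ell}$ on $\overline\Omega$, with $\varphi_T$ supported in $B(x_T,2h_\ell)$ and $|\nabla^i\varphi_T|\lesssim h_\ell^{-i}$ for $i\le2$.

\begin{remark}[Existence]
Every admissible finest mesh has such a hierarchy with $h_0\simeq\operatorname{diam}\Omega$, by the construction of Christ \cite{Christ}. Put $\rho_\ell=10^{L-\ell}h_L$. Among the centres of level $\ell+1$ select a maximal $\rho_\ell$-separated set, and attach each cell to the selected centre nearest to its own. The agglomerate with centre $x$ lies within distance $10\rho_\ell/9$ of $x$ and contains $\Omega\cap B(x,\rho_\ell/3)$.
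\end{remark}

\begin{lemma}[Geometry of the agglomerates]\label{lem:geometry}
Two cells of $\T_\ell$ at distance $\lesssim h_\ell$ are joined by a chain of boundedly many cells in which consecutive cells share a face. A cell at distance $\lesssim h_\ell$ from $\partial\Omega$ is joined in the same way to a cell with a boundary face. Moreover, there is $\eta\in(0,1]$, depending only on $d$ and $\varrho$, such that
\begin{equation}\label{eq:thin}
|\{x:\dist(x,\partial T)<\delta h_\ell\}|\lesssim\delta^\eta h_\ell^d\qquad\forall T\in\T_\ell,\ 0<\delta\le1 .
\end{equation}
\end{lemma}
\begin{proof}
Boundedly many cells meet $O(x_T,Ch_\ell)$. They are connected through faces, since a polytopal set of dimension $d-2$ cannot disconnect a domain. If $B(x_T,Ch_\ell)$ meets $\partial\Omega$, one of them has a boundary face.

Let $x\in\partial T$ and $0<\rho\le h_\ell$. If $\rho\ge h_L$, choose $j\ge\ell$ with $\varrho\rho\le h_j\le\rho$ and take the inner ball of a cell of $\T_j$ whose closure contains $x$. If $\rho<h_L$, take the inner ball of such a cell of $\T_L$ and contract it towards $x$ by the factor $\rho/h_L$. In both cases we obtain a ball of radius at least $\varrho^2\rho$ in $B(x,\rho)\setminus\partial T$. Hence there is an integer $M$ such that, when a cube of side at most $h_\ell$ is cut into $M^d$ equal cubes, one of them misses $\partial T$. By iteration, $\partial T$ is covered by $\lesssim(M^d-1)^i$ cubes of side $M^{-i}h_\ell$ for every $i$, which gives \eqref{eq:thin}.
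\end{proof}

\subsection{The HHO discretisation}\label{sec:hho}

Fix $k\ge0$. The face space of \cite{Yemm,BM} is $\mathcal P^k(F)\doteq\R+\nabla\PP^{k+1}\cdot n_F$, with $L^2(F)$-projector $\pi_F$. Let $\widehat M_\ell$ consist of the functions on the faces of $\T_\ell$ that lie in $\mathcal P^k(F)$ on interior faces and vanish on boundary faces. For $\lambda\in\widehat M_\ell$ and $u_T\in\PP^{k+1}$, the reconstructed gradient $\nabla\mathcal R_T\in\nabla\PP^{k+1}$ is given by
\begin{equation}\label{eq:rec}
(\nabla\mathcal R_T,\nabla w)_T=-(u_T,\Delta w)_T+\sum_{F\in\F(T)}\epsilon_{TF}(\lambda,\nabla w\cdot n_F)_F\qquad\forall w\in\PP^{k+1}.
\end{equation}
With $h_T\doteq\operatorname{diam}T$, the condensed form is $\hat b_\ell\doteq\sum_{T\in\T_\ell}\hat b_T$, where
\begin{equation}\label{eq:hho}
\hat b_T(\lambda)\doteq\min_{u_T\in\PP^{k+1}}\Big(\|\nabla\mathcal R_T\|_T^2+h_T^{-1}\sum_{F\in\F(T)}\|\lambda-\pi_Fu_T\|_F^2\Big).
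\end{equation}
The cell-wise minimiser is denoted by $\U\lambda$.

The method of \cite{BM} uses $\hat b_\ell$ on all levels. We keep it on the finest one, setting $M_L\doteq\widehat M_L^d$ and applying $b_L\doteq\hat b_L$ to each component. We also define
\[
(D_L\lambda)|_T\doteq|T|^{-1}\int_{\partial T}\lambda\cdot n,\qquad(J_Lv)|_F\doteq\pi_Fv,\qquad\|\lambda\|_L^2\doteq h_L\sum_F\|\lambda\|_F^2 .
\]
The system to be solved is the one associated with $a_L(\lambda)\doteq b_L(\lambda)+\gamma\|D_L\lambda\|^2$. Remark~\ref{rem:high} covers a divergence of higher degree. Since $n_F\in\mathcal P^k(F)^d$, we have $D_LJ_L=\pi^0_L\dv$.

The following estimates come from \cite[Lemmas 3, 8 and 9, (3.7) and (3.9)]{BM}, whose proofs involve only the star-shaped cells of one level and no elliptic regularity. For $T\in\T_L$, $\lambda\in M_L$, $v\in H^1_0(\Omega)^d$ and $z\in H^2_0(\Omega)^d$,
\begin{subequations}\label{eq:fine}
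\begin{gather}
\hat b_T(\lambda)\simeq|\U\lambda|_{1,T}^2+h_L^{-1}\|\lambda-\U\lambda\|_{\partial T}^2,\qquad \hat b_T(\lambda)+h_L^{-2}\|\U\lambda\|_T^2\lesssim h_L^{-1}\|\lambda\|_{\partial T}^2,\label{eq:fine-a}\\
b_L(J_Lv)\lesssim|v|_1^2,\qquad b_L(J_Lz)\le|z|_1^2+Ch_L^2|z|_2^2,\label{eq:fine-b}\\
|b_L(J_Lz,\lambda)+(\Delta z,\U\lambda)|\lesssim h_L\sum_{T\in\T_L}|z|_{2,T}\,\hat b_T(\lambda)^{1/2}.\label{eq:fine-c}
\end{gather}
\end{subequations}
On this level $|\partial T|\lesssim h_L^{d-1}$. By \eqref{eq:fine-a} and Cauchy--Schwarz, the total variation of $\U\lambda$ in a ball $X$ of radius $\rho\ge h_L$ satisfies
\begin{equation}\label{eq:tv}
\operatorname{TV}(\U\lambda;X)\lesssim\rho^{d/2}\Big(\sum_{T\cap X\ne\emptyset}\hat b_T(\lambda)\Big)^{1/2}.
\end{equation}

\subsection{Interface currents}

On a coarse level the flux $\int_Fv\cdot n_F$ is replaced by a functional $j_F(v)$, which we call a current.

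\begin{assumption}[Currents]\label{ass:currents}
There is $\kappa_0\ge3$ such that, for $\ell<L$ and with $X_F\doteq B(x_{T_F},\kappa_0h_\ell)$, every face $F$ of $\T_\ell$ carries a linear functional $j_F$ on $H^1(X_F)^d$, zero if $F$ is a boundary face, and
\begin{align}
|j_F(v)|&\lesssim h_\ell^{d/2}\big(h_\ell^{-1}\|v\|_{X_F}+|v|_{1,X_F}\big)&&\forall v\in H^1(X_F)^d,\label{eq:j-bound}\\
\sum_{F\in\F(T)}\epsilon_{TF}j_F(v)&=\int_T\dv v&&\forall v\in H^1_0(\Omega)^d,\ T\in\T_\ell.\label{eq:j-gauss}
\end{align}
\end{assumption}

The true fluxes may be used whenever they satisfy \eqref{eq:j-bound}, as they do on the fractal hierarchy of \sect{sec:divergence}. In general the following choice is available.

\begin{lemma}[Existence of currents]\label{lem:currents}
Under Assumption~\ref{ass:mesh} there are currents satisfying Assumption~\ref{ass:currents}, with constants depending only on $\Omega$ and $\varrho$.
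\end{lemma}
\begin{proof}
For $T,T'\in\T_\ell$ put
\[
j_{TT'}(v)\doteq\int_T\dv(\varphi_{T'}v)-\int_{T'}\dv(\varphi_Tv).
\]
This is antisymmetric in $(T,T')$, vanishes unless $|x_T-x_{T'}|\le3h_\ell$, and obeys a bound of the form \eqref{eq:j-bound}. For $v\in H_0^1(\Omega)^d$ we have $\sum_{T'}j_{TT'}(v)=\int_T\dv v-\int_\Omega\dv(\varphi_Tv)=\int_T\dv v$. For every unordered pair with $j_{TT'}\ne0$, choose a chain from $T$ to $T'$ by Lemma~\ref{lem:geometry}, and add $\pm j_{TT'}$ to each face crossed, the sign being that of the crossing. Every face receives boundedly many terms, and the contributions to the intermediate cells of a chain cancel.
\end{proof}

\subsection{The discretisation on the coarse levels}

For $\ell<L$, an element $\lambda$ of $M_\ell$ assigns to every interior face an affine field $\lambda_F\in(\PP^1)^d$ and a flux $f_F\in\R$. Both are zero on boundary faces. Let $\mathbf j_F(v)$ be the matrix with entries $j_F(v_ie_m)$, which takes the place of $\int_Fv\otimes n_F$. On $T\in\T_\ell$ we set
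\[
u_T\doteq\frac1{\#\F(T)}\sum_{F\in\F(T)}\lambda_F,\qquad
G\lambda\doteq\frac1{|T|}\sum_{F\in\F(T)}\epsilon_{TF}\,\mathbf j_F(\lambda_F),\qquad
D_\ell\lambda\doteq\frac1{|T|}\sum_{F\in\F(T)}\epsilon_{TF}f_F .
\]
With a stabilisation parameter $\tau\ge1$, the forms are
\begin{equation}\label{eq:coarse}
\begin{gathered}
s_\ell(\lambda)\doteq h_\ell^{-2}\sum_T\sum_{F\in\F(T)}\|\lambda_F-u_T\|_T^2+h_\ell^{-d}\sum_F|f_F-j_F(\lambda_F)|^2,\\
b_\ell(\lambda)\doteq\|G\lambda\|^2+\tau s_\ell(\lambda),\qquad a_\ell(\lambda)\doteq b_\ell(\lambda)+\gamma\|D_\ell\lambda\|^2 .
\end{gathered}
\end{equation}
This is again a condensed hybrid method: $u_T$ is the minimising cell unknown, and two faces are coupled only if they bound a common cell. The form $s_\ell$ is definite, since every cell is joined through faces to the boundary. The interpolator and the skeletal norm are
\[
(J_\ell v)_F\doteq(\pi^1_Fv,\ j_F(v)),\qquad\|\lambda\|_\ell^2\doteq\sum_F\big(\|\lambda_F\|_{T_F}^2+h_\ell^{2-d}f_F^2\big),
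\]
where $F$ is interior and $\pi^1_F$ is the $L^2$-projector onto affine fields on the inner ball of $T_F$.

\section{Analysis on a single level}\label{sec:level}

In this section $h\doteq h_\ell$. For $\ell<L$, $\lambda\in M_\ell$ and $v\in H^1_0(\Omega)^d$, we measure the mismatch between $\lambda$ and $v$ by
\[
\Xi_F(\lambda,v)\doteq h^{-1}\|\lambda_F-v\|_{X_F}+|\lambda_F-v|_{1,X_F},\qquad\Xi(\lambda,v)^2\doteq\sum_F\Xi_F(\lambda,v)^2,
\]
the sum including the boundary faces.

\subsection{Comparison of energies}

The point of the next lemma is that \eqref{eq:compare} contains no term of the form $|z|_1\,\Xi(\lambda,z)$.

\begin{lemma}[Second-order energy comparison]\label{lem:compare}
Let $\ell<L$, $\lambda\in M_\ell$, $v\in H^1_0(\Omega)^d$ and $z\in H^2_0(\Omega)^d$. Then
\begin{align}
\|G\lambda-\pi^0_\ell\nabla v\|_T&\lesssim\sum_{F\in\F(T)}\Xi_F(\lambda,v)\qquad\forall T\in\T_\ell,\label{eq:G}\\
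\big|\,\|G\lambda\|^2-|z|_1^2\,\big|&\lesssim\Xi(\lambda,z)^2+h^2|z|_2^2 .\label{eq:compare}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:j-gauss}, $|T|(G\lambda-\pi^0_\ell\nabla v)|_T=\sum_F\epsilon_{TF}\,\mathbf j_F(\lambda_F-v)$, and \eqref{eq:j-bound} gives \eqref{eq:G}. With $Z\doteq\pi^0_\ell\nabla z$,
\[
\|G\lambda\|^2-|z|_1^2=\|G\lambda-Z\|^2-\|\nabla z-Z\|^2+2(Z,G\lambda-Z).
\]
The first term is controlled by \eqref{eq:G}, and the second by the Poincar\'e inequality on the balls $B(x_T,h)$. Collecting the third by faces,
\[
(Z,G\lambda-Z)=\sum_{F\text{ interior}}(Z|_{T_F}-Z|_{T_F'}):\mathbf j_F(\lambda_F-z).
\]
The Poincar\'e inequality on $X_F$ gives $h^{d/2}\big|Z|_{T_F}-Z|_{T'_F}\big|\lesssim h|z|_{2,X_F}$. By \eqref{eq:j-bound} the sum is $\lesssim h|z|_2\,\Xi(\lambda,z)$ in modulus.
\end{proof}

\subsection{A smooth lifting}

On level $L$ let $u_T$ be the mean of $\U\lambda$ over $T$. On every level, call $T$ \emph{inner} if $B(x_T,3h)\subset\Omega$, and define
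\begin{equation}\label{eq:E}
E_\ell\lambda\doteq\sum_{T\text{ inner}}\varphi_Tu_T\in C_c^\infty(\Omega)^d .
\end{equation}

\begin{lemma}[Lifting]\label{lem:lifting}
Let $\lambda\in M_\ell$ and $e\doteq E_\ell\lambda$. On every level,
\begin{equation}\label{eq:lift}
|e|_1^2\lesssim b_\ell(\lambda),\qquad\|\lambda\|_\ell\lesssim\|e\|+h\,b_\ell(\lambda)^{1/2}.
\end{equation}
If $\ell=L$, then $\|\lambda-J_Le\|_L\lesssim h\,b_L(\lambda)^{1/2}$. If $\ell<L$, there are $\sigma_T\ge0$ with $\sum_T\sigma_T^2\lesssim s_\ell(\lambda)$ such that, for all $T\in\T_\ell$ and $F\in\F(T)$,
\begin{gather}
\Xi_F(\lambda,e)+h^{-d/2}|f_F-j_F(e)|+h^{1+d/2}\sup_{B(x_T,h)}|\nabla^2e|\lesssim\sigma_T,\label{eq:lift-local}\\
h^2|e|_2^2\lesssim s_\ell(\lambda),\qquad|e|_1^2\le\|G\lambda\|^2+Cs_\ell(\lambda).\label{eq:lift-energy}
\end{gather}
\end{lemma}
\begin{proof}
Fix $T$, and let $X\doteq B(x_T,(\kappa_0+2)h)$ and $X'\doteq B(x_T,(\kappa_0+7)h)$. If $X'\subset\Omega$, every $\varphi_{T'}$ that does not vanish on $X$ belongs to an inner cell. We choose below a polynomial $P$ that is zero if $X'\not\subset\Omega$. In either case,
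\begin{equation}\label{eq:e-P}
e-P=\sum_{T'\text{ inner}}\varphi_{T'}(u_{T'}-P)\quad\text{on }X .
\end{equation}

Let $\ell<L$, and take $P=u_T$ if $X'\subset\Omega$. Let $\sigma_T^2$ be the sum of the terms of $s_\ell(\lambda)$ located within a sufficiently large multiple of $h$ from $T$. Follow the chains of Lemma~\ref{lem:geometry}, to $T$ if $X'\subset\Omega$ and to a boundary face otherwise. This gives $\|u_{T'}-P\|_{X'}+\|\lambda_F-P\|_{X'}\lesssim h\sigma_T$ for all cells $T'$ and faces $F$ meeting $X'$. By \eqref{eq:e-P}, $|\nabla^i(e-P)|\lesssim h^{1-i-d/2}\sigma_T$ on $X$ for $i\le2$. This bounds the first and third terms of \eqref{eq:lift-local}. For the second, insert $j_F(\lambda_F)$ and use \eqref{eq:j-bound}. Summation and \eqref{eq:compare} give \eqref{eq:lift-energy}, hence the first bound in \eqref{eq:lift}. The other follows from $\|\lambda_F\|_{T_F}\le\|e\|_{X_F}+h\,\Xi_F(\lambda,e)$ and $h^{1-d/2}|f_F|\lesssim\|\lambda_F\|_{T_F}+h\sigma_{T_F}$.

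Let $\ell=L$, let $X''$ be the double of $X'$, and let $\sigma_T^2$ be the sum of $\hat b_{T'}(\lambda)$ over the cells meeting $X''$. If $X'\subset\Omega$, take for $P$ the mean of $\U\lambda$ over $X''$. Otherwise $\U\lambda$ vanishes on an exterior ball in $X''$. In both cases the Poincar\'e inequality in $BV(X'')$ and \eqref{eq:tv} give $\|\U\lambda-P\|_{L^1(X'')}\lesssim h^{1+d/2}\sigma_T$. Thus $|u_{T'}-P|\lesssim h^{1-d/2}\sigma_T$ for the cells meeting $X'$. By \eqref{eq:e-P} and \eqref{eq:fine-a},
\[
|e-P|+h|\nabla e|\lesssim h^{1-d/2}\sigma_T\ \text{ on }\overline T,\qquad\|\lambda-P\|_{\partial T}\lesssim h^{1/2}\sigma_T .
\]
The three claims for $\ell=L$ follow on summing over $T$.
\end{proof}

\subsection{Interpolation and consistency}

Let $N_\ell(x,\rho)$ be the space of those $\lambda\in M_\ell$ that vanish on all faces not contained in $B(x,\rho)$.

\begin{lemma}[Interpolation and consistency]\label{lem:interp}
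On every level, for $\lambda\in M_\ell$, $v\in H^1_0(\Omega)^d$ and $z\in H^2_0(\Omega)^d$,
\begin{gather}
D_\ell J_\ell v=\pi^0_\ell\dv v,\qquad b_\ell(J_\ell v)\lesssim\tau|v|_1^2,\qquad b_\ell(\lambda)\lesssim\tau h^{-2}\|\lambda\|_\ell^2,\label{eq:J1}\\
b_\ell(J_\ell z)\le|z|_1^2+C\tau h^2|z|_2^2 .\label{eq:J2}
\end{gather}
If $\lambda\in N_\ell(x,\rho)$ with $\rho\ge h$, then
\begin{equation}\label{eq:J3}
\|\lambda\|_\ell\lesssim\rho\,b_\ell(\lambda)^{1/2},\qquad|b_\ell(J_\ell z,\lambda)|\lesssim(\rho+\tau^{1/2}h)\,|z|_{2,B(x,C\rho)}\,b_\ell(\lambda)^{1/2}.
\end{equation}
For $\ell<L$ we also have $\Xi(J_\ell z,z)^2+s_\ell(J_\ell z)\lesssim h^2|z|_2^2$.
\end{lemma}
\begin{proof}
The first bound in \eqref{eq:J3} follows from \eqref{eq:lift}, as $E_\ell\lambda$ is supported in $B(x,\rho+3h)$. For $\ell=L$ the other claims then follow from \eqref{eq:fine}.

Let $\ell<L$. The commutation property is \eqref{eq:j-gauss}, and the last bound in \eqref{eq:J1} follows from \eqref{eq:j-bound}. For $v\in H^i_0(\Omega)^d$, $i\in\{1,2\}$, polynomial approximation on a ball gives
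\[
\Xi_F(J_\ell v,v)\lesssim h^{i-1}|v|_{i,X_F}.
\]
On a boundary face this holds because $v$ vanishes on an exterior ball in $X_F$. For $\lambda=J_\ell v$ we have $f_F-j_F(\lambda_F)=j_F(v-\lambda_F)$, and $\lambda_F-u_T$ is an average of differences $(\lambda_F-v)-(\lambda_{F'}-v)$. Hence each term of $s_\ell(J_\ell v)$ is bounded by the neighbouring $\Xi_F^2$. Lemma~\ref{lem:compare} now gives the remaining bound in \eqref{eq:J1} and \eqref{eq:J2}. Finally, with $Y\doteq GJ_\ell z$,
\[
(Y,G\lambda)=\sum_{F\text{ interior}}(Y|_{T_F}-Y|_{T_F'}):\mathbf j_F(\lambda_F).
\]
By \eqref{eq:G}, the jump of $Y$ is $\lesssim h^{1-d/2}|z|_{2,B(x_{T_F},Ch)}$, while $|\mathbf j_F(\lambda_F)|\lesssim h^{d/2-1}\|\lambda_F\|_{T_F}$. So $|(Y,G\lambda)|\lesssim|z|_{2,B(x,C\rho)}\|\lambda\|_\ell$. Cauchy--Schwarz applied to the stabilisation completes \eqref{eq:J3}.
\end{proof}

\section{The multigrid method}\label{sec:method}

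Fix an integer $p\ge1$, keep only the levels $L,L-p,L-2p,\dots$, and renumber them from $0$ to $L$. The coarsening ratio now satisfies
\[
r\doteq(1+\varrho)^p\le h_{\ell-1}/h_\ell\le\varrho^{-p}.
\]
The results above were proved before discarding levels, so their constants do not depend on $p$. When two levels are involved we write $h\doteq h_\ell$ and $H\doteq h_{\ell-1}$.

\subsection{The V-cycle}

Let $A_\ell:M_\ell\to M_\ell'$ represent $a_\ell$, with primes denoting duals and transposes. Take prolongations $I_\ell:M_{\ell-1}\to M_\ell$ and symmetric smoothers $R_\ell:M_\ell'\to M_\ell$ such that the spectrum of $R_\ell A_\ell$ lies in $(0,2)$. The V-cycle with $m_\ell$ pre- and post-smoothing steps is given by $B_0\doteq A_0^{-1}$ and
\begin{equation}\label{eq:vcycle}
B_\ell\doteq(1-K_\ell^2)A_\ell^{-1}+K_\ell I_\ell B_{\ell-1}I_\ell'K_\ell',\qquad K_\ell\doteq(1-R_\ell A_\ell)^{m_\ell}.
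\end{equation}
Except in \sect{sec:divergence}, we take $m_\ell=1$.

\subsection{Intergrid transfer}

Fix $\kappa_1\simeq1$ such that $J_\ell$ maps $H^1_0(O(x,2\rho))^d$ into $N_\ell(x,\kappa_1\rho)$ whenever $\rho\ge h_\ell$. Let $T\in\T_{\ell-1}$. For $g\in L^2$ with zero mean and support in $\Omega\cap B(x_T,2H)$, let $S_Tg$ solve the local discrete Stokes problem
\begin{equation}\label{eq:S}
S_Tg\doteq\operatorname{argmin}\{b_\ell(w):w\in N_\ell(x_T,\kappa_1H),\ D_\ell w=\pi^0_\ell g\}.
\end{equation}
The element $J_\ell\mathcal Bg$ is admissible, so $S_T$ is a well-defined linear map and
\begin{equation}\label{eq:S-crude}
b_\ell(S_Tg)\le b_\ell(J_\ell\mathcal Bg)\lesssim\tau\|g\|^2 .
\end{equation}
Let $\chi_T\doteq1_T/|T|$. Given a field $v$ and numbers $f=(f_F)$ on the interior faces of $\T_{\ell-1}$, we define the local sources
\[
g_T(v,f)\doteq1_T(\dv v-\pi^0_{\ell-1}\dv v)+\sum_{F:\,T_F=T}f_F(\chi_T-\chi_{T_F'}),
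\]
which are valid arguments of $S_T$. For $\mu\in M_{\ell-1}$ with fluxes $f$, and with $j(e)\doteq(j_F(e))_F$, the prolongation is
\begin{equation}\label{eq:I}
I_\ell\mu\doteq J_\ell e+\sum_{T\in\T_{\ell-1}}S_Tg_T^\mu,\qquad e\doteq E_{\ell-1}\mu,\qquad g_T^\mu\doteq g_T(-e,f-j(e)).
\end{equation}
By \eqref{eq:j-gauss}, $\sum_Tg_T^\mu=D_{\ell-1}\mu-\dv e$. The prolongation therefore preserves the divergence:
\begin{equation}\label{eq:commute}
D_\ell I_\ell\mu=D_{\ell-1}\mu .
\end{equation}

\subsection{Smoother}

Let $\kappa_2\doteq\kappa_0+\kappa_1+2$ and $N_T\doteq N_\ell(x_T,\kappa_2H)$ for $T\in\T_{\ell-1}$. These spaces span $M_\ell$ and have dimension $\les1$. With $\iota_T$ the embedding of $N_T$, the smoother is
\begin{equation}\label{eq:R}
R_\ell\doteq\omega\sum_{T\in\T_{\ell-1}}\iota_T(\iota_T'A_\ell\iota_T)^{-1}\iota_T',\qquad0<\omega\le1/N_{\rm c}.
\end{equation}
Here $N_{\rm c}\lesssim1$ bounds the number of patches that contain a face of any given cell of $\T_\ell$. Since $a_\ell$ is a sum of cell terms, $a_\ell(\sum_Tw_T)\le N_{\rm c}\sum_Ta_\ell(w_T)$ for $w_T\in N_T$, so the spectrum of $R_\ell A_\ell$ lies in $(0,1]$. The norms induced by $R_\ell^{-1}$ and $R_\ell$ are \cite{XZ}
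\begin{equation}\label{eq:R-norms}
\|w\|_{R_\ell^{-1}}^2=\frac1\omega\min_{\substack{w=\sum_Tw_T\\ w_T\in N_T}}\sum_Ta_\ell(w_T),\qquad
\|A_\ell\lambda\|_{R_\ell}^2=\omega\sum_T\sup_{w\in N_T}\frac{a_\ell(\lambda,w)^2}{a_\ell(w)}.
\end{equation}

\section{Convergence framework}\label{sec:framework}

The next lemma combines the criterion of \cite{BPX} for non-inherited forms with a recursive form of the identity of \cite{XZ}.

\begin{lemma}[Abstract V-cycle bounds]\label{lem:framework}
Let $m_\ell=1$ and let the spectrum of $R_\ell A_\ell$ lie in $(0,1]$. If
\begin{equation}\label{eq:dominate}
a_\ell(I_\ell\mu)\le a_{\ell-1}(\mu)\qquad\forall\mu\in M_{\ell-1},\ 1\le\ell\le L,
\end{equation}
then $B_L\le A_L^{-1}$. Moreover, for any $\lambda_\ell\in M_\ell$, $0\le\ell\le L$,
\begin{equation}\label{eq:lower}
\|\lambda_L\|_{B_L^{-1}}^2\le a_0(\lambda_0)+2\sum_{\ell=1}^L\Big(\|\lambda_\ell-I_\ell\lambda_{\ell-1}\|_{R_\ell^{-1}}^2+\|A_\ell\lambda_\ell\|_{R_\ell}^2\Big).
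\end{equation}
\end{lemma}
\begin{proof}
Condition \eqref{eq:dominate} is equivalent to $I_\ell A_{\ell-1}^{-1}I_\ell'\le A_\ell^{-1}$. As $K_\ell A_\ell^{-1}K_\ell'=K_\ell^2A_\ell^{-1}$, the first claim follows from \eqref{eq:vcycle} by induction. Next, $(1-K_\ell^2)A_\ell^{-1}=2R_\ell-R_\ell A_\ell R_\ell\ge R_\ell$. The variational formula for the inverse of a sum gives
\[
\|\lambda_\ell\|_{B_\ell^{-1}}^2\le\|\lambda_\ell-K_\ell I_\ell\lambda_{\ell-1}\|_{R_\ell^{-1}}^2+\|\lambda_{\ell-1}\|_{B_{\ell-1}^{-1}}^2 .
\]
We have $\lambda_\ell-K_\ell I_\ell\lambda_{\ell-1}=K_\ell(\lambda_\ell-I_\ell\lambda_{\ell-1})+R_\ell A_\ell\lambda_\ell$, and $K_\ell$ does not increase the $R_\ell^{-1}$ norm. Summing over $\ell$ proves \eqref{eq:lower}.
\end{proof}

\section{Analysis of the intergrid transfer operator}\label{sec:transfer}

The bound \eqref{eq:S-crude} is too weak for \eqref{eq:dominate}. We improve it by using that the sources jump only across the thin sets of Lemma~\ref{lem:geometry}.

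\begin{lemma}[Local corrections]\label{lem:corrections}
For all $\mu\in M_{\ell-1}$,
\[
\sum_{T\in\T_{\ell-1}}b_\ell(S_Tg_T^\mu)\lesssim(1+\tau r^{-\eta/2})\,s_{\ell-1}(\mu).
\]
\end{lemma}
\begin{proof}
Let $g\doteq g_T^\mu$, and let $\sigma_T$ be given by Lemma~\ref{lem:lifting} for $\mu$. The function $g$ is supported on $T$ and its neighbours. By \eqref{eq:lift-local}, it is smooth in each of these cells, with $|g|+H|\nabla g|\lesssim H^{-d/2}\sigma_T$.

Let $\Gamma$ be the union of the cell boundaries of $\T_{\ell-1}$, and put $\delta\doteq r^{-1/2}$ and $\theta\doteq\min\{1,\dist(\cdot,\Gamma)/(\delta H)\}$. Let $\beta$ be a standard bump of integral one on the inner ball of $T$. Then
\[
\tilde g\doteq\theta g-\Big(\int\theta g\Big)\beta
\]
has zero mean and belongs to $H^1_0(O(x_T,2H))$. Since $\int\theta g=-\int(1-\theta)g$, the bound \eqref{eq:thin} gives
\[
\|g-\tilde g\|\lesssim\delta^{\eta/2}\sigma_T,\qquad\|\tilde g\|\lesssim\sigma_T,\qquad|\tilde g|_1\lesssim(\delta H)^{-1}\sigma_T .
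\]
Apply \eqref{eq:J1} to $\mathcal B(g-\tilde g)$ and \eqref{eq:J2} to $\mathcal B\tilde g$. With \eqref{eq:bog} and the minimality in \eqref{eq:S},
\[
b_\ell(S_Tg)\le b_\ell(J_\ell\mathcal Bg)\lesssim\big(\tau\delta^\eta+1+\tau h^2(\delta H)^{-2}\big)\sigma_T^2\lesssim(1+\tau r^{-\eta/2})\sigma_T^2 .
\]
It remains to sum over $T$.
\end{proof}

\begin{theorem}[The prolongation does not increase the energy]\label{th:dominate}
There are $\tau_0$ and $p_0$, independent of $\ell$, $L$, the mesh size and $\gamma$, such that \eqref{eq:dominate} holds for $\tau\ge\tau_0$ and $p\ge p_0$.
\end{theorem}
\begin{proof}
By \eqref{eq:commute} the terms containing $\gamma$ agree, so it suffices to compare $b_\ell$ and $b_{\ell-1}$. Write $w_T\doteq S_Tg_T^\mu$ and $Q^2\doteq\sum_Tb_\ell(w_T)$. Expand \eqref{eq:I}, and use \eqref{eq:J2}, \eqref{eq:J3} and the bounded overlap of the patches:
\[
b_\ell(I_\ell\mu)\le|e|_1^2+C\tau h^2|e|_2^2+C(H+\tau^{1/2}h)|e|_2\,Q+CQ^2 .
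\]
By \eqref{eq:lift-energy} on level $\ell-1$, Lemma~\ref{lem:corrections} and $h/H\le1/r$,
\[
b_\ell(I_\ell\mu)\le\|G\mu\|^2+C_1(1+\tau r^{-\eta/2})\,s_{\ell-1}(\mu),
\]
with $C_1\ge1$ independent of $\tau$ and $p$. The right-hand side is at most $b_{\ell-1}(\mu)$ once $\tau\ge2C_1$ and $r^{\eta/2}\ge2C_1$.
\end{proof}

\section{Analysis of the smoother}\label{sec:smoother}

We now estimate the terms of \eqref{eq:lower}. To be robust in $\gamma$, the local splittings must not create divergence. They are explicit, and need no hypothesis on the topology of the agglomerates.

\begin{lemma}[Two-level estimates]\label{lem:two-level}
For $1\le\ell\le L$ and $z\in H^2_0(\Omega)^d$,
\[
\|A_\ell J_\ell z\|_{R_\ell}+\|J_\ell z-I_\ell J_{\ell-1}z\|_{R_\ell^{-1}}\les H[z].
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the residual.} Let $w\in N_T$. Since $D_\ell w$ has zero mean, a constant may be subtracted from $\dv z$ in $(D_\ell J_\ell z,D_\ell w)=(\dv z,D_\ell w)$. Hence
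\[
\gamma|(D_\ell J_\ell z,D_\ell w)|\lesssim\gamma^{1/2}H|\dv z|_{1,B(x_T,CH)}\,a_\ell(w)^{1/2}.
\]
The term $b_\ell(J_\ell z,w)$ is bounded by \eqref{eq:J3}. Summing in \eqref{eq:R-norms} gives the first estimate.

\emph{Step 2: a local map into the kernel.} For $v\in H^1_0(\Omega)^d$ set
\[
\Pi v\doteq J_\ell v-\sum_{T\in\T_{\ell-1}}S_Tg_T(v,j(v)).
\]
By \eqref{eq:j-gauss}, $\sum_Tg_T(v,j(v))=\dv v$, so $D_\ell\Pi v=0$. By \eqref{eq:J1}, \eqref{eq:S-crude} and \eqref{eq:j-bound},
\[
a_\ell(\Pi v)=b_\ell(\Pi v)\les H^{-2}\|v\|^2+|v|_1^2 .
\]
If $v$ is supported in $B(x_T,2H)$, then $g_{T'}(v,j(v))$ vanishes unless $|x_T-x_{T'}|\le(\kappa_0+2)H$. In that case $\Pi v\in N_T$.

\emph{Step 3: the splitting.} Let $\mu\doteq J_{\ell-1}z$, $e\doteq E_{\ell-1}\mu$ and $y\doteq z-e$. By Lemmas~\ref{lem:lifting} and \ref{lem:interp},
\[
H^{-1}\|y\|+|y|_1\lesssim\Xi(\mu,z)+\Xi(\mu,e)\lesssim H|z|_2 .
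\]
The fluxes of $\mu$ are $j(z)$, so $g_T^\mu=g_T(y,j(y))-g_T(z,0)$. Consequently
\[
J_\ell z-I_\ell\mu=\sum_{T\in\T_{\ell-1}}\big(\Pi(\varphi_Ty)+S_Tg_T(z,0)\big),
\]
and the term indexed by $T$ lies in $N_T$. Step 2 gives $\sum_Ta_\ell(\Pi(\varphi_Ty))\les H^2|z|_2^2$. By \eqref{eq:S} and \eqref{eq:S-crude},
\[
a_\ell(S_Tg_T(z,0))\lesssim(\tau+\gamma)\|g_T(z,0)\|^2\lesssim(\tau+\gamma)H^2|\dv z|_{1,B(x_T,H)}^2 .
\]
The second estimate follows from \eqref{eq:R-norms}.
\end{proof}

\begin{lemma}[The finest level]\label{lem:finest}
For every $\lambda\in M_L$ there is $v\in H^1_0(\Omega)^d$ with
\[
\en{v}^2+\|\lambda-J_Lv\|_{R_L^{-1}}^2\les a_L(\lambda).
\]
\end{lemma}
\begin{proof}
Let $e\doteq E_L\lambda$, and split $\lambda-J_Le=\sum_Fy_F$ into its restrictions to single faces. For $t\in\T_L$ let $g_t\doteq1_t(\dv e-\pi^0_L\dv e)$. By Lemma~\ref{lem:lifting} and \eqref{eq:fine-a},
\[
\sum_F\big(b_L(y_F)+\|D_Ly_F\|^2\big)+\sum_t\|g_t\|^2\lesssim b_L(\lambda).
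\]
Using $\mathcal B$ on the sets $O(x_{T_F},2h_L)$ and $O(x_t,2h_L)$ respectively, define
\[
v\doteq e+\sum_F\mathcal BD_Ly_F-\sum_t\mathcal Bg_t .
\]
Then $\dv v=D_L\lambda$, and $|v|_1^2\lesssim b_L(\lambda)$ by bounded overlap. Moreover,
\[
\lambda-J_Lv=\sum_F(y_F-J_L\mathcal BD_Ly_F)+\sum_tJ_L\mathcal Bg_t .
\]
Each summand is in the kernel of $D_L$ and belongs to $N_T$, where $T\in\T_{L-1}$ contains $T_F$ or $t$. The energies of the summands add up to $\lesssim b_L(\lambda)$. Grouping them by $T$ and using \eqref{eq:R-norms} concludes the proof.
\end{proof}

\section{Convergence}\label{sec:convergence}

\subsection{A multilevel decomposition}

\begin{lemma}[Smooth approximants]\label{lem:multiscale}
Let $v\in H^1_0(\Omega)^d$ and $z_L\doteq v$. There are $z_0,\dots,z_{L-1}\in H^2_0(\Omega)^d$ such that
\[
\en{z_0}^2+\sum_{\ell=0}^{L-1}h_\ell^2[z_\ell]^2+\sum_{\ell=1}^L\|J_\ell(z_\ell-z_{\ell-1})\|_{R_\ell^{-1}}^2\les\en{v}^2 .
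\]
\end{lemma}
\begin{proof}
\emph{Step 1: scalar functions.} Let $n\in\{1,2\}$, $w\in H^n_0(\Omega)$ and $w_L\doteq w$. We construct $w_\ell\in C_c^\infty(\Omega)$, $\ell<L$, with
\begin{equation}\label{eq:scalar-ms}
|w_0|_n^2+\sum_{\ell<L}h_\ell^2|w_\ell|_{n+1}^2+\sum_{\ell=1}^L\sum_{i=0}^nh_\ell^{2(i-n)}|w_\ell-w_{\ell-1}|_i^2\les|w|_n^2 .
\end{equation}
Take a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1$ to $n$. Let $\tilde w_\ell$ be the convolution of $w$ with this kernel at scale $h_\ell$. Since the $h_\ell$ decrease geometrically, Plancherel's theorem gives, with norms on $\R^d$,
\begin{equation}\label{eq:plancherel}
\max_{\ell<L}|\tilde w_\ell|_n^2+\sum_{\ell<L}\Big(h_\ell^2|\tilde w_\ell|_{n+1}^2+\sum_{i<n}h_\ell^{2(i-n)}|w-\tilde w_\ell|_i^2\Big)\lesssim|w|_n^2 .
\end{equation}
Let $w_\ell$ be the product of $\tilde w_\ell$ with a smooth cut-off that vanishes within distance $h_\ell$ of $\R^d\setminus\Omega$ and equals one beyond distance $3h_\ell$. For $C$ large enough, every ball of radius $Ch_\ell$ centred on $\partial\Omega$ contains a ball of radius $h_\ell$ on which $\tilde w_\ell=0$. The Bramble--Hilbert lemma therefore gives $|\tilde w_\ell-w_\ell|_i\lesssim h_\ell^{n+1-i}|\tilde w_\ell|_{n+1}$ for $i\le n+1$, and \eqref{eq:plancherel} holds for $w_\ell$ too. This bounds all the terms of \eqref{eq:scalar-ms} except the differences with $i=n$. For those with $\ell<L$ use $|\cdot|_n^2\lesssim h_\ell^{-2}|\cdot|_{n-1}^2+h_\ell^2|\cdot|_{n+1}^2$, and for $\ell=L$ use the triangle inequality.

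\emph{Step 2: vector fields.} Let $w\doteq\mathcal B\dv v$, with $\mathcal B$ taken on $\Omega$, so that $(1+\gamma)|w|_1^2\lesssim\en{v}^2$. On a bounded Lipschitz domain, the solenoidal fields of $H^1_0(\Omega)^d$ are the direct sum of $\curl H^2_0$ and of a finite-dimensional space of smooth fields supported in $\overline\Omega$ \cite[Theorem 1.1]{CM}. The potential is a scalar for $d=2$ and a vector for $d=3$. By the open mapping theorem,
\[
v=w+\curl\psi+\zeta,\qquad\dv\zeta=0,\qquad|\psi|_2+\|\zeta\|_{H^2}\lesssim|v|_1,
\]
with $\psi$ and $\zeta$ in $H^2_0$. Apply Step 1 to $w$ with $n=1$ and to $\psi$ with $n=2$, and put $z_\ell\doteq w_\ell+\curl\psi_\ell+\zeta$. Only $w_\ell$ contributes to $\dv z_\ell$, so \eqref{eq:scalar-ms} and $\sum_\ell h_\ell^2\lesssim1$ bound the first two terms of the claim. For the third, write
\[
z_\ell-z_{\ell-1}=\sum_{T\in\T_{\ell-1}}v_T,\qquad v_T\doteq\varphi_T(w_\ell-w_{\ell-1})+\curl\big(\varphi_T(\psi_\ell-\psi_{\ell-1})\big).
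\]
Then $J_\ell v_T\in N_T$, and by \eqref{eq:J1},
\[
a_\ell(J_\ell v_T)\les(1+\gamma)|\varphi_T(w_\ell-w_{\ell-1})|_1^2+|\varphi_T(\psi_\ell-\psi_{\ell-1})|_2^2 .
\]
The product rule, \eqref{eq:scalar-ms} and \eqref{eq:R-norms} finish the proof.
\end{proof}

\subsection{Convergence of the V-cycle}

\begin{theorem}[Convergence]\label{th:convergence}
Let $\Omega$ be a bounded connected Lipschitz polytope in dimension two or three, and let Assumption~\ref{ass:mesh} hold. Choose currents satisfying Assumption~\ref{ass:currents}, for instance those of Lemma~\ref{lem:currents}. Let $\tau\ge\tau_0$ and $p\ge p_0$. Then the V-cycle \eqref{eq:vcycle} with $m_\ell=1$, coarse forms \eqref{eq:coarse}, prolongation \eqref{eq:I} and smoother \eqref{eq:R} satisfies
\[
0\le a_L((1-B_LA_L)\lambda,\lambda)\le\delta_*\,a_L(\lambda,\lambda)\qquad\forall\lambda\in M_L,\ \gamma\ge0 .
\]
The number $\delta_*<1$ depends only on $\Omega$, $k$, $\tau$, $p$, $\omega$ and the constants in the two assumptions. Once the matrices are assembled, a cycle costs $\les\dim M_L$ operations and one solve on level $0$.
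\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{th:dominate} and Lemma~\ref{lem:framework}. Given $\lambda$, take $v$ from Lemma~\ref{lem:finest} and $z_\ell$ from Lemma~\ref{lem:multiscale}. In \eqref{eq:lower} choose $\lambda_L\doteq\lambda$ and $\lambda_\ell\doteq J_\ell z_\ell$ for $\ell<L$. Then
\[
\lambda_\ell-I_\ell\lambda_{\ell-1}=(\lambda_\ell-J_\ell z_\ell)+J_\ell(z_\ell-z_{\ell-1})+(J_\ell-I_\ell J_{\ell-1})z_{\ell-1},
\]
where the first term is nonzero only for $\ell=L$. The three terms are bounded by Lemmas~\ref{lem:finest}, \ref{lem:multiscale} and \ref{lem:two-level}, in that order. Lemma~\ref{lem:two-level} also bounds $\|A_\ell\lambda_\ell\|_{R_\ell}$ for $\ell<L$, while $\|A_L\lambda\|_{R_L}^2\le a_L(\lambda)$. Finally, $a_0(\lambda_0)\les\en{z_0}^2$ by \eqref{eq:J1}. Summing with Lemma~\ref{lem:multiscale} gives $B_L^{-1}\le C_*A_L$ with $C_*\les1$, which is the upper bound with $\delta_*=1-1/C_*$.

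The matrices of $A_\ell$, $R_\ell$ and $I_\ell$ have $\les1$ entries per row, and $\dim M_\ell\lesssim h_\ell^{-d}$. The cost is therefore a geometric series.
\end{proof}

For the scalar Poisson problem the method simplifies. Take scalar polynomials $\lambda_F$, omit the fluxes $f_F$ and all terms containing them, and set $a_\ell=b_\ell$ and $I_\ell=J_\ell E_{\ell-1}$.

\begin{corollary}[The Poisson problem]\label{cor:scalar}
Theorem~\ref{th:convergence} holds for this scalar method, whose finest form is $\hat b_L$. It also holds if the patches in \eqref{eq:R} are single faces, as in the face-star smoother of \cite{BM}.
\end{corollary}
\begin{proof}
Repeat the proofs with $D_\ell$, $S_T$ and $\mathcal B$ replaced by zero. Thus $\Pi=J_\ell$ in Lemma~\ref{lem:two-level} and $v=E_L\lambda$ in Lemma~\ref{lem:finest}, and in Lemma~\ref{lem:multiscale} Step 1 is applied to $v$ itself. For either family of patches, \eqref{eq:R-norms}, the last bound in \eqref{eq:J1} and the first in \eqref{eq:J3} give $h^{-1}\|w\|_\ell\les\|w\|_{R_\ell^{-1}}\les h^{-1}\|w\|_\ell$. The right-hand sides of \eqref{eq:lower} for the two smoothers are therefore comparable.
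\end{proof}

\begin{remark}[Divergence of degree $k$]\label{rem:high}
For nearly incompressible elasticity one penalises $D^k\in\PP^k$, defined on each finest cell by $(D^k,q)_T=-(u_T,\nabla q)_T+(\lambda\cdot n,q)_{\partial T}$ for $q\in\PP^k$, before condensing the cell unknown $u_T$. The mean of $D^k$ is $D_L\lambda$. Starting from $u_T=\U\lambda$, the rest of $D^k$ is cancelled by adding to $u_T$ an element of $\nabla\PP^k$ of norm $\lesssim h_L\|D^k\|_T\lesssim h_L\hat b_T(\lambda)^{1/2}$. The condensed form thus lies between $a_L$ and $Ca_L$ for all $\gamma$, and $B_L$ preconditions it uniformly.
\end{remark}

\section{Divergence of the unmodified V-cycle}\label{sec:divergence}

We return to the scalar method of \cite{BM}, with the spaces $\widehat M_\ell$ and forms $\hat b_\ell$ on all levels. In this section constants depend only on $d$ and $k$.

\subsection{A hierarchy with fractal interfaces}

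Let $\Omega=(0,1)^d$ and $n\in\mathbb N$. The cells of level $\ell$ are labelled by the \emph{reference cubes} of the uniform grid of spacing $6^{-\ell}/n$, and on level $L$ they are these cubes. A reference cube consists of $6^d$ cubes of the next grid, with local indices in $\{0,\dots,5\}^d$. We take them as its children, except for two \emph{teeth} on each interior facet. If $Q'$ follows $Q$ in direction $i$, then:
\begin{itemize}
\item the subcube of $Q'$ with $i$-th index $0$ and all other indices $2$ is given to $Q$;
\item the subcube of $Q$ with $i$-th index $5$ and all other indices $3$ is given to $Q'$.
\end{itemize}
A cell is the union of its descendants on level $L$.

Each cell is connected through facets and has at most $2d$ neighbours. Since $\sum_{j\ge1}6^{-j}=1/5$, it lies between the dilates of its reference cube by $3/5$ and $7/5$. Assumption~\ref{ass:mesh} therefore holds uniformly in $n$ and $L$. So do the hypotheses of \cite{BM} on the domain and the meshes, except for star-shapedness of the coarse cells.

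An interior face is a union of $q\doteq6^{d-1}+4(d-1)$ interior faces of the next level. Put $\vartheta\doteq q/6^{d-1}$, which is $5/3$ for $d=2$ and $11/9$ for $d=3$. In the next lemma and in the proof of Theorem~\ref{th:divergence} we rescale so that the reference cubes of level $0$ have side one. An interior face $F$ of that level then has area $\Theta\doteq\vartheta^L$. The construction commutes with the reflection through the centre $x_F$ of the reference facet, so $x_F$ is the centroid of $F$. We write $|\xi|_F$ for the supremum of a polynomial field $\xi$ on $B(x_F,2)$, and use the same symbol for the dual norm on $(\nabla\PP^{k+1})'$.

\begin{lemma}[Moments on a rough face]\label{lem:rough}
Let $F$ be an interior face of level $0$. Then
\begin{equation}\label{eq:tame}
\Big|\int_Fv\cdot n_F\Big|\lesssim\|v\|_{H^1(B(x_F,2))}.
\end{equation}
For $L\ge L_0(d,k)$, an element $\mu\in\mathcal P^k(F)$ is determined by its mean and by its moments $\Phi_\mu:\nabla w\mapsto(\mu,\nabla w\cdot n_F)_F$, and both can be prescribed freely. If the mean is zero, then
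\begin{equation}\label{eq:soft}
\|\mu\|_F^2\lesssim\Theta^{-1}|\Phi_\mu|_F^2 .
\end{equation}
\end{lemma}
\begin{proof}
The face arises from the flat reference facet in $L$ steps. Step $j$ changes the oriented surface by the boundaries of $2q^{j-1}$ teeth of side $6^{-j}$. By the divergence theorem it changes the integral in \eqref{eq:tame} by $\lesssim(q/6^d)^{j/2}\|\dv v\|_{B(x_F,2)}$. As $q<6^d$, the trace inequality on the flat facet gives \eqref{eq:tame}.

Let $\nu_j$ be the normalised area measure after $j$ steps. The descendants of a facet of step $j$ keep the mass $q^{-j}$ and stay within distance $C6^{-j}$ of it. Hence $\nu_j$ converges weakly to a probability measure $\nu$ with $\nu(B(x,\rho))\lesssim\rho^{\log q/\log6}$. The exponent exceeds $d-1$, so $\nu$ does not charge the zero set of a nonzero polynomial. Consequently $\int|\xi|^2\,d\nu_{L-1}\gtrsim|\xi|_F^2$ for $\xi\in\nabla\PP^{k+1}$ and $L$ large.

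In the last step, a facet with normal $n_0$ is replaced by facets whose normals include $n_0$ and $\pm e_i$ for every $e_i\perp n_0$. For $c\in\R$ and $b\in\R^d$, the sum of $(c+b\cdot n)^2$ over these normals is $\gtrsim c^2+|b|^2$. Freezing $\xi$ on each facet of step $L-1$, we obtain for large $L$
\[
\Theta^{-1}\|c+\xi\cdot n_F\|_F^2\gtrsim c^2+\int|\xi|^2\,d\nu_{L-1}-C6^{-2L}|\xi|_F^2\gtrsim c^2+|\xi|_F^2 .
\]
Thus $(c,\xi)\mapsto c+\xi\cdot n_F$ is injective, which gives the unisolvence. If $\mu=c+\xi\cdot n_F$ has zero mean, then $\|\mu\|_F^2=\Phi_\mu(\xi)\lesssim|\Phi_\mu|_F\,\Theta^{-1/2}\|\mu\|_F$.
\end{proof}

\subsection{The coarse correction overshoots}

For a V-cycle \eqref{eq:vcycle}, let $W:\widehat M_0\to\widehat M_L$ be the product of the operators $K_\ell I_\ell$ over its levels. We say that the cycle has \emph{reach} $\rho$ if the following holds for all $x\in\overline\Omega$ and $c\in\R$: whenever $\mu=c$ on all faces of level $0$ that meet $B(x,\rho)$, boundary faces included, $W\mu=c$ on the finest faces that contain $x$.

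If a face function equals $c$ on the whole boundary of a cell, then its cell unknown and reconstruction equal $c$ there and its local energy vanishes. So both prolongations of \cite{BM} preserve constants locally, and so does a smoothing step with patches of diameter $\lesssim h_\ell$. With these ingredients one can take
\begin{equation}\label{eq:reach}
\rho\lesssim\sum_\ell(h_{\ell-1}+m_\ell h_\ell)\lesssim n^{-1}\max_\ell m_\ell .
\end{equation}

\begin{theorem}[Divergence]\label{th:divergence}
Let $d\in\{2,3\}$, $k\ge0$ and $L\ge L_0$. Consider a V-cycle \eqref{eq:vcycle} of reach $\rho$, with spaces $\widehat M_\ell$ and forms $\hat b_\ell$, on the hierarchy above or on a subhierarchy containing levels $0$ and $L$. If an integer $\Lambda$ satisfies $\Lambda\ge n\rho+5$ and $n\ge(16k+10)\Lambda$, then
\begin{equation}\label{eq:blowup}
\operatorname{cond}(B_LA_L)\ge\lambda_{\max}(B_LA_L)\gtrsim\vartheta^L\Lambda^{-2(d+k+1)} .
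\end{equation}
For the prolongations and patch smoothers of \cite{BM}, this has two consequences.
\begin{enumerate}
\item For every $m$ there are $n$ and $c_m>0$ such that, with $m_\ell=m$ and this fixed $n$, $\lambda_{\max}(B_LA_L)\ge c_mh_L^{-\alpha}$ for all $L\ge L_0$, where $\alpha=\log\vartheta/\log6$. The V-cycle iteration diverges for large $L$.
\item For every $m$ and $\beta>1$ there is a family of subhierarchies, with bounded coarsening ratio and $n$ growing with $L$, on which the variable V-cycle with $m$ steps on the finest level and $m_{\ell-1}\le\beta m_\ell$ has unbounded condition number.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: reduction.} The first term of \eqref{eq:vcycle} is positive definite. Hence $B_L\ge WA_0^{-1}W'$, and
\begin{equation}\label{eq:rayleigh}
\lambda_{\max}(B_LA_L)\ge\hat b_L(W\mu)/\hat b_0(\mu)\qquad\forall\mu\in\widehat M_0\setminus\{0\}.
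\end{equation}
Restriction to fine faces embeds a coarse space into $\widehat M_L$, and some fine faces are interior to coarse cells. So $I_L'K_L'$ has a kernel, on which $B_L\le A_L^{-1}$. Thus $\lambda_{\min}(B_LA_L)\le1$, and it remains to choose $\mu$. Rescaling does not change \eqref{eq:rayleigh}. We place the origin at a grid vertex nearest to the centre of $\Omega$ and write $Q(s)\doteq[-s,s]^d$.

\emph{Step 2: cell unknowns with matching face means.} Let $\psi_0$ be the indicator of the level-$0$ vertices in $Q(2\Lambda)$, and put
\[
\psi\doteq\sum_{i=0}^k(-1)^i\binom ki\psi_0(\cdot-8i\Lambda e_1).
\]
For $T\in\T_0$ let $u_T$ be the first-order Taylor polynomial, at the centre of the reference cube, of the multilinear interpolant of $\psi$; this is the element of Park and Sheen \cite{PS}. It agrees with the interpolant at the facet centres. Since these are the centroids of the faces, the two polynomials adjacent to an interior face $F$ have the same mean $c_F$ on it.

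The cells away from $\partial\Omega$ are translates of one another, so the broken polynomial $u$ is a $k$-th order difference of translates of one function. It is therefore orthogonal to the polynomials of degree less than $k$:
\begin{equation}\label{eq:moments}
(u,\Delta w)_\Omega=0\qquad\forall w\in\PP^{k+1}.
\end{equation}

\emph{Step 3: face unknowns that cancel the gradient.} Let $\bar u_F$ be the average of the two cell polynomials on an interior face, and zero on a boundary face. Define functionals on $\nabla\PP^{k+1}$ by
\[
\Psi_T(\nabla w)\doteq(u_T,\Delta w)_T-\sum_{F\in\F(T)}\epsilon_{TF}(\bar u_F,\nabla w\cdot n_F)_F .
\]
If $u$ is the same constant on $T$ and its neighbours, then $\Psi_T=0$. So $\Psi_T$ vanishes outside the set $\mathcal A$ of cells whose reference cubes lie in $Q((8k+3)\Lambda)$ but not in $Q(2\Lambda-1)$. This set is connected through faces and has $\lesssim\Lambda^d$ elements. By \eqref{eq:moments}, $\sum_{T\in\mathcal A}\Psi_T=0$.

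Summing the $\Psi_T$ over the branches of a spanning tree of $\mathcal A$ gives functionals $\Upsilon_F$, zero off the tree, with $\sum_{F\in\F(T)}\epsilon_{TF}\Upsilon_F=\Psi_T$ for all $T$. By \eqref{eq:tame}, $|\Psi_T|_F\lesssim1$ for the faces $F$ of $T$. A polynomial of degree $k$ grows by a factor $\lesssim\Lambda^k$ over a distance $\lesssim\Lambda$, so $|\Upsilon_F|_F\lesssim\Lambda^{d+k}$.

By Lemma~\ref{lem:rough} there is $\mu\in\widehat M_0$ that has, on every interior face, mean $c_F$ and moments $(\bar u_F,\nabla w\cdot n_F)_F+\Upsilon_F(\nabla w)$. With the cell unknowns $u_T$, the right-hand side of \eqref{eq:rec} vanishes, so $\nabla\mathcal R_T=0$ on every cell. The residual $\mu-\pi_Fu_T$ has zero mean and moments of size $\lesssim\Lambda^{d+k}$, and it is nonzero on $\lesssim\Lambda^d$ faces. By \eqref{eq:hho} and \eqref{eq:soft},
\[
\hat b_0(\mu)\lesssim\Theta^{-1}\Lambda^{3d+2k}.
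\]

\emph{Step 4: the fine energy.} By construction $\mu=1$ on the faces of the cells labelled by cubes in $Q(2\Lambda-1)$, and $\mu=0$ on the faces of the cells labelled by cubes outside $Q((8k+3)\Lambda)$. The rescaled reach is at most $\Lambda-5$. Hence $\U W\mu$ equals one on $Q(\Lambda)$ and zero outside $Q((8k+4)\Lambda)$. Its total variation is $\gtrsim\Lambda^{d-1}$, and \eqref{eq:tv} gives $\hat b_L(W\mu)\gtrsim\Lambda^{d-2}$. Together with \eqref{eq:rayleigh} this proves \eqref{eq:blowup}.

\emph{Step 5: the two cycles.} For (1), \eqref{eq:reach} allows $\Lambda\simeq m$ and $n=(16k+10)\Lambda$, both independent of $L$. The iteration diverges once $\lambda_{\max}>2$. For (2), choose $p$ with $\vartheta^p>\beta^{2(d+k+1)}$, let $L$ be a multiple of $p$, and keep every $p$-th level. Then \eqref{eq:reach} allows $\Lambda\simeq m\beta^{L/p}$ and $n=(16k+10)\Lambda$, and the right-hand side of \eqref{eq:blowup} tends to infinity with $L$.
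\end{proof}

Since \eqref{eq:blowup} involves the smoothers and prolongations only through their reach, no other choice of them with $n\rho$ bounded removes the failure. By \eqref{eq:tame}, on the other hand, Theorem~\ref{th:convergence} and Corollary~\ref{cor:scalar} apply to the same hierarchy with the true fluxes as currents.

\section{Conclusion}

Rediscretising the HHO form on agglomerates does not give an optimal V-cycle on all hierarchies with fractal interfaces, because the surface norm ceases to control the fluxes. With a volume stabilisation and bounded currents, an inner ball is all that is needed of a quasi-uniform agglomerate. For a large enough stabilisation parameter and coarsening ratio, the resulting V-cycle converges uniformly with one smoothing step, without elliptic regularity, and up to the incompressible limit.

The thresholds $\tau_0$ and $p_0$ are not explicit, and the constants have not been tracked in $k$. Assembly involves integrals of the partition of unity, and we make no claim that its cost is linear. We have not tested the method numerically. Practical values of the parameters and of the patch radii remain to be determined, and graded meshes and variable coefficients are not covered.

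\end{document}
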